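# A Distributional Lower Bound for Single-Node Active Structure Learning of Causal DAGs via Reversal Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Universal lower bounds count the interventions needed to orient a causal directed acyclic graph (DAG) even when the DAG has been guessed correctly. We determine how far these bounds can be raised for a policy that has to find the DAG. We assume causal sufficiency, a known essential graph and noiseless single-node interventions, and we draw the DAG uniformly from its Markov equivalence class.

Let $e$ be the number of vertices minus the number of maximal cliques, summed over the chain components. For every essential graph and every adaptive, possibly randomized policy, we prove that the number of interventions stochastically dominates the number needed on a clique with $e+1$ vertices. The latter is $e$ minus the number of valleys of a random permutation, and cliques attain the bound at every quantile. Consequently, all but an $\exp(-\varepsilon^2e)$ fraction of any class needs more than $(2/3-\varepsilon)e$ interventions, whereas the known universal bound is $e/2$.

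We also prove a sharper bound on the mean. When the chain components are intersection-incomparable, a simple deterministic policy matches it up to an additive logarithmic term per component.

## 1 Introduction

Observational data identifies a causal DAG only up to its Markov equivalence class (MEC), and the remaining edges have to be oriented by experiment. Experiments are costly, so one would like to know in advance how many will be needed.

Squires et al. (2020) gave an answer that holds for every DAG in the class. With noiseless single-node interventions, a chain component with clique number $\omega$ costs at least $\lfloor\omega/2\rfloor$. Porwal et al. (2022) raised this to $\lceil e/2\rceil$, where $e\ge\omega-1$ is the number of vertices minus the number of maximal cliques. Choo et al. (2022) then characterized the minimum for each DAG. This exhausts what can be said about *every* DAG, because a policy may start from a lucky guess.

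No policy is lucky on many DAGs at once. On a clique with $\omega\ge2$ vertices, the optimal average cost is $(2\omega-1)/3$ (Eberhardt, 2010). It is not clear that this survives when the clique is part of a larger graph. The extra vertices offer new targets, and they can make some orders of the clique far more common than others. They can also cut the clique into small, independently orientable residuals, which is the difficulty that Squires et al. had to overcome for the constant $1/2$.

**Distributional lower bound.** We show that none of this helps. Under the uniform distribution on any MEC, the cost of any noiseless single-node policy stochastically dominates the cost of a clique with the same $e$ (Theorem 1). For every budget, this gives the exact largest fraction of a class that can be identified, given $e$ or given $\omega$. The lowest quantile recovers the bounds of Squires et al. and Porwal et al. For all but an exponentially small fraction of the class, the constant $1/2$ becomes $2/3-\varepsilon$ (Corollary 1). The proof partitions the MEC into *reversal trees* and compares each tree with a random permutation.

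**Intervention policy.** The same trees give a stronger bound on the mean (Theorem 2). Under the intersection-incomparability assumption of Squires et al., we match it up to an additive term $\lambda$, the sum over chain components of the logarithm of the number of maximal cliques (Theorem 3). The same policy uses at most $2m(D)+\lambda$ interventions on every DAG $D$ with such an essential graph, where $m(D)$ is the size of a smallest orienting set. In earlier guarantees the logarithm multiplies $m(D)$.

Finally, we show by example that the comparison with cliques fails for multi-node interventions, and that the additive guarantee fails without incomparability.

## 2 Preliminaries

We write $\mathrm{pa}_D(v)$ for the parents of $v$ in a DAG $D$, and $\mathrm{fa}_D(v)=\mathrm{pa}_D(v)\cup\{v\}$ for its *family*. For an undirected graph $G$, $\mathcal C(G)$ is the set of maximal cliques and $\omega(G)$ is the clique number. An orientation is *moral* if it is acyclic and has no v-structure. We write $X\succeq Y$ if $\mathbb P(X\ge t)\ge\mathbb P(Y\ge t)$ for all $t$.

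**Essential graphs.** The MEC $[D]$ consists of the DAGs with the same skeleton and v-structures as $D$. An intervention on $v$ reveals the directions of the edges at $v$. After single-node interventions on the vertices of a set $I$, the remaining candidates form the class $[D]_I$ of members of $[D]$ that agree with $D$ on those edges. The graph $\mathcal E_I(D)$ directs an edge when all candidates agree on it. Its *chain components*, $\mathrm{CC}(\mathcal E_I(D))$, are the connected components of its undirected part, including isolated vertices. The essential graph is $\mathcal E(D)=\mathcal E_\emptyset(D)$.

**Lemma 1** (Hauser and Bühlmann, 2012, Propositions 15 and 16, Theorem 18, Lemma 23). *The chain components of $\mathcal E_I(D)$ are chordal induced subgraphs, and the vertices of one component have the same parents outside it. The members of $[D]_I$ are obtained by choosing a moral orientation of each component independently. A moral orientation of a connected graph has exactly one source.*

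We also use that any clique of a chordal graph can be placed first in a moral orientation, by maximum cardinality search (Tarjan and Yannakakis, 1984).

**Definition 1.** The *excess* of a connected chordal graph is $e(G)=|V(G)|-|\mathcal C(G)|$. The excess of an (interventional) essential graph is the sum of the excesses of its chain components.

**Covered edges.** An edge $u\to w$ is *covered* if $\mathrm{pa}_D(w)=\mathrm{fa}_D(u)$. Reversing a covered edge gives another member of $[D]$ (Chickering, 1995). Each vertex has at most one covered parent, so the covered edges form a rooted forest $F(D)$. A vertex of a rooted forest is *inner* if it has a child in that forest. The next lemma collects facts from Porwal et al. (2022) and Choo et al. (2022) in the form we need.

**Lemma 2.** *The edges of $F(D)-I$ are exactly the covered edges of the DAGs $D[G]$, for $G\in\mathrm{CC}(\mathcal E_I(D))$. In a moral orientation, a vertex is inner if and only if its family is not a maximal clique. Hence $F(D)-I$ has $e(\mathcal E_I(D))$ inner vertices.*

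In particular, $I$ orients $D$ if and only if it meets every edge of $F(D)$. Placing a largest clique first shows that $e(G)\ge\omega(G)-1$.

**Intervention policies.** A policy $\pi$ receives $\mathcal E(D)$ and intervenes on one vertex at a time until every edge is directed. It may use all earlier outcomes and private randomness. Its number of interventions is $N_\pi(D)$. The size of a smallest orienting set is $m(D)$, and $e/2\le m(D)\le e$ for $e=e(\mathcal E(D))$ (Porwal et al., 2022). Throughout, $\mathsf D$ is uniform on the MEC and independent of the policy's randomness.

## 3 Distributional lower bound on the number of single-node interventions

This section states the lower bounds and describes the structure behind them. All proofs are in the Appendix.

**Definition 2.** Let $U_0,\dots,U_e$ be i.i.d. continuous random variables. A position $1\le i\le e-1$ is a *valley* if $U_{i-1}>U_i<U_{i+1}$. Let $Z_e$ be the number of valleys, and let $X_e=e-Z_e$.

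The variable $X_e$ takes values from $\lceil e/2\rceil$ to $e$. For $e\ge1$ its mean is $(2e+1)/3$. It is the cost of orienting a uniformly random clique on $e+1$ vertices.

**Theorem 1.** *For every essential graph $\mathcal E$ and every single-node policy $\pi$,*
$$N_\pi(\mathsf D)\ \succeq\sum_{G\in\mathrm{CC}(\mathcal E)}X_{e(G)}\ \succeq\ X_{e(\mathcal E)},$$
*where the summands are independent. The first relation also holds with $\omega(G)-1$ in place of $e(G)$. It is an equality in distribution if all chain components are cliques and $\pi$ only targets vertices that still have an undirected edge.*

To see how this differs from earlier bounds, fix a connected chordal graph. It is easy to force the cost $X_{\omega-1}$ by placing a largest clique first and ordering it at random. But the DAGs of that form can be a vanishing fraction of the class (Section 5). Theorem 1 concerns the whole class. It also contains the universal bounds: every $D$ has positive probability and some policy spends only $m(D)$ on it, so $m(D)\ge\sum_G\lceil e(G)/2\rceil\ge\sum_G\lfloor\omega(G)/2\rfloor$.

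**Corollary 1.** *Let $e=e(\mathcal E)\ge1$ and $\varepsilon>0$.*

1. *Every single-node policy satisfies $\mathbb P\big(N_\pi(\mathsf D)\le(2/3-\varepsilon)e\big)\le\exp(-\varepsilon^2e)$.*
2. *A procedure that makes at most $(2/3-2\varepsilon)e$ single-node interventions and then guesses $\mathsf D$ is right with probability at most $\exp(-\varepsilon^2e)+2^{-\varepsilon e/2}$.*

Cliques show that the constant $2/3$ cannot be increased.

We prove Theorem 1 one intervention at a time. In a clique, the target is equally likely to occupy each position in the order. The following structure replaces this symmetry in a general graph.

**Definition 3.** Fix a connected chordal graph $G$ and a vertex $v$. A *successor* of a moral orientation $D$ is obtained by reversing a covered edge $v\to u$. The *reversal trees* of $v$ are the connected components of the successor relation.

These are rooted trees. Indeed, each reversal gives $v$ one more parent, and a predecessor can only arise from the unique covered parent of $v$. The roots are the orientations in which $v$ has no covered parent. The leaves are those in which it has no covered child.

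For example, two triangles sharing the vertex $v$ have 20 moral orientations, which form four reversal trees. Each tree has a root, where $v$ is the source, and two branches of length two, along which $v$ moves through one of the triangles.

**Proposition 1.** *Let $G$ be connected and chordal with at least two vertices. Let $\mathsf D$ be uniform on one reversal tree of $v$, or on all moral orientations of $G$. Then*
$$1+\sum_{H\in\mathrm{CC}(\mathcal E_{\{v\}}(\mathsf D))}X_{e(H)}\ \succeq\ X_{e(G)},$$
*where the summands are independent given $\mathsf D$.*

There are two obstacles. A root-to-leaf path corresponds to only an interval of positions in a clique, and some positions are better for the policy than average. We show that the two ends of the path pay for any such advantage. Also, a tree can have many branches and only one root. We show that of any two branches leaving the same node, at most one can favor the policy.

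For the mean we can say more. Let $\kappa(D)$ be the number of trees of $F(D)$ that contain an edge. Like the residuals of Squires et al., these trees must be oriented separately.

**Theorem 2.** *For every essential graph $\mathcal E$ and every single-node policy $\pi$,*
$$\mathbb E\,N_\pi(\mathsf D)\ \ge\ \frac{2e(\mathcal E)+\mathbb E\,\kappa(\mathsf D)}{3}.$$

Thus cutting a clique into more pieces raises the bound, by $1/3$ per piece.

## 4 An intervention policy with additive overhead

We now show that Theorem 2 is nearly exact on the graphs for which Squires et al. analyzed their policy.

A *clique tree* of $G$ is a tree on $\mathcal C(G)$ in which the cliques containing any given vertex form a subtree. The *label* of an edge is the intersection of its two cliques. A node is *central* if its removal leaves parts with at most $|\mathcal C(G)|/2$ nodes each.

**Definition 4.** A connected chordal graph is *intersection-incomparable* if it has a clique tree in which no two edges with a common endpoint have labels comparable under inclusion.

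Squires et al. impose this condition on the union of all clique trees, so their assumption implies ours. The policy below takes central nodes from Greenewald et al. (2019) and central cliques from Squires et al. It intervenes on only one vertex before recomputing the center.

> **Algorithm 1: Central Clique**
> 1. **Input:** an essential graph.
> 2. **while** some chain component $H$ has an edge **do**
> 3. &emsp; find a central node $C$ of a clique tree of $H$;
> 4. &emsp; intervene on any vertex of $C$ and update the essential graph.

**Theorem 3.** *Suppose every chain component of $\mathcal E$ is intersection-incomparable. Let $e=e(\mathcal E)$ and $\lambda=\sum_{G\in\mathrm{CC}(\mathcal E)}\lfloor\log_2|\mathcal C(G)|\rfloor$. Then Algorithm 1 satisfies*
$$N(D)\le e+\lambda\le2m(D)+\lambda\quad\text{for every $D$ in the class},\qquad \mathbb E\,N(\mathsf D)\le\frac{2e+\mathbb E\,\kappa(\mathsf D)}3+\lambda .$$

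By Theorem 2, the policy is within $\lambda$ of Bayes-optimal for the uniform prior. By Theorem 1, every deterministic policy needs at least $e$ interventions on some DAG, so it is also within $\lambda$ of the deterministic minimax optimum. Under the same assumption, Squires et al. obtain $(3\lceil\log_2\mathcal C_{\max}\rceil+2)\,m(D)$, where $\mathcal C_{\max}=\max_G|\mathcal C(G)|$.

## 5 Examples

**Exact values.** The table gives $\mathbb P(X_{\omega-1}\le t)$. By Theorem 1, this is the largest fraction of a class that can be identified with $t$ single-node interventions, over all policies and all connected chordal graphs with clique number $\omega$. In each row, the first nonzero entry is at the universal bound $\lfloor\omega/2\rfloor$.

| $\omega$ | $t=1$ | $t=2$ | $t=3$ | $t=4$ | $t=5$ |
|---|---|---|---|---|---|
| 3 | 1/3 | 1 | 1 | 1 | 1 |
| 4 | 0 | 2/3 | 1 | 1 | 1 |
| 5 | 0 | 2/15 | 13/15 | 1 | 1 |
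| 6 | 0 | 0 | 17/45 | 43/45 | 1 |
| 7 | 0 | 0 | 17/315 | 197/315 | 311/315 |

**Multi-node interventions.** Take a clique $K=\{v_1,\dots,v_d\}$ with $d\ge2$. For each $i$, add $L$ vertices whose neighborhood is exactly $\{v_1,\dots,v_i\}$. The clique number is $\omega=d+1$.

Choosing one added vertex $w_i$ for each $i$ and starting the order with $w_1,v_1,\dots,w_d,v_d$ gives $L^d$ moral orientations. In any moral orientation, each $v_i$ has at most one parent outside $K$. The orientation is determined by these parents and the order on $K$. So only $O_d(L^{d-1})$ orientations use fewer than $d$ distinct outside parents.

As $L\to\infty$, almost every DAG therefore gives each $v_i$ its own outside parent. In such a DAG no largest clique comes first, and no edge inside $K$ is covered. One experiment with target set $K$ then separates the ends of every covered edge, which identifies the DAG (Choo et al., 2022).

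On a clique with $\omega$ vertices, one experiment succeeds only if targets and non-targets alternate along the order. This has probability at most $2/\binom{\omega}{\lfloor\omega/2\rfloor}<1$. Hence cliques are no longer the easiest case once experiments may have two targets.

**The logarithmic term.** A path on $2^j$ vertices is intersection-incomparable, with $e=1$ and $\lambda=j-1$. An intervention shows whether the source is at, left of or right of the target. So a deterministic policy identifies at most $2^{t+1}-1$ sources within $t$ steps. Its worst-case cost is at least $j$, and its mean cost exceeds $j-2$. The bound $e+\lambda$ is thus exact here, and the bound on the mean is tight up to 2.

**Intersection-comparable graphs.** Join one new vertex to all vertices of $s$ disjoint paths, each with $2^j$ vertices. Then $e=s+1$ and $\lambda\le j+\log_2s$. If the new vertex is the source, the paths must be oriented separately, so every deterministic policy has worst-case cost at least $sj$. No bound of the form $O(e+\lambda)$ holds for all chordal graphs.

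## 6 Related Work

Worst-case analyses begin with the complete graph. Eberhardt et al. (2006) give the value $n-1$ for deterministic single-node policies on $n$ variables. Eberhardt (2010) gives $2n/3-1/3$ in expectation for randomized ones, using a uniformly random complete DAG. Theorem 1 extends the latter lower bound from the complete graph to all essential graphs, and from the mean to the whole distribution. Hauser and Bühlmann (2014), Hu et al. (2014) and Shanmugam et al. (2015) give worst-case bounds for multi-node interventions.

Universal lower bounds were introduced by Squires et al. (2020). The excess, and the distinction between vertices whose family is or is not a maximal clique, come from Porwal et al. (2022). Choo et al. (2022) show that $m(D)$ is the vertex cover number of $F(D)$. All of these bound $m(D)$, which equals $\lfloor\omega/2\rfloor$ on a clique, so they cannot yield the constant $2/3$.

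On the algorithmic side, Choo et al. (2022) use $O(m(D)\log n)$ interventions on every essential graph. Theorem 3 is stronger on intersection-incomparable graphs and says nothing about other graphs. Greenewald et al. (2019) approximate the Bayes-optimal policy within a constant factor when the chain components are trees, also with noisy interventions.

## 7 Discussion

For noiseless single-node interventions and a uniformly random member of an MEC, a clique is the easiest instance of its excess at every budget. This settles how far the universal lower bound can be strengthened in terms of $e$ or $\omega$ alone. The constant is $1/2$ for every DAG and $2/3$ for almost every DAG.

The bounds do not capture the cost of locating the source, which dominates on paths. They also depend on the uniform prior, since a prior concentrated on one DAG has cost $m(D)$. It remains open which graphs are easiest when an experiment may have several targets.

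## References

- D. M. Chickering. A transformational characterization of equivalent Bayesian network structures. *UAI*, 1995.
- D. Choo, K. Shiragur and A. Bhattacharyya. Verification and search algorithms for causal DAGs. *NeurIPS*, 2022.
- F. Eberhardt. Causal discovery as a game. *JMLR Workshop and Conference Proceedings* 6, 2010.
- F. Eberhardt, C. Glymour and R. Scheines. N−1 experiments suffice to determine the causal relations among N variables. In *Innovations in Machine Learning*, 2006.
- K. Greenewald, D. Katz, K. Shanmugam, S. Magliacane, M. Kocaoglu, E. Boix-Adserà and G. Bresler. Sample efficient active learning of causal trees. *NeurIPS*, 2019.
- A. Hauser and P. Bühlmann. Characterization and greedy learning of interventional Markov equivalence classes of directed acyclic graphs. *JMLR* 13, 2012.
- A. Hauser and P. Bühlmann. Two optimal strategies for active learning of causal models from interventional data. *International Journal of Approximate Reasoning* 55, 2014.
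- H. Hu, Z. Li and A. Vetta. Randomized experimental design for causal graph discovery. *NeurIPS*, 2014.
- C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, 1989.
- V. Porwal, P. Srivastava and G. Sinha. Almost optimal universal lower bound for learning causal DAGs with atomic interventions. *AISTATS*, 2022.
- K. Shanmugam, M. Kocaoglu, A. G. Dimakis and S. Vishwanath. Learning causal graphs with small interventions. *NeurIPS*, 2015.
- C. Squires, S. Magliacane, K. Greenewald, D. Katz, M. Kocaoglu and K. Shanmugam. Active structure learning of causal DAGs via directed clique trees. *NeurIPS*, 2020.
- R. E. Tarjan and M. Yannakakis. Simple linear-time algorithms to test chordality of graphs, test acyclicity of hypergraphs, and selectively reduce acyclic hypergraphs. *SIAM Journal on Computing* 13, 1984.

# Supplementary material

## A Proof of Lemma 2

A covered edge that avoids $I$ can be reversed within $[D]_I$, so it lies in a chain component. Conversely, an edge inside a component $G$ avoids $I$, and its ends have the same parents outside $G$. It is therefore covered in $D$ if and only if it is covered in $D[G]$.

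In a moral orientation, families are cliques and distinct vertices have distinct families. Every maximal clique is the family of its last vertex. If $u$ has a covered child, then $\mathrm{fa}(u)$ is not maximal.

Conversely, suppose the set $W$ of common neighbors of $\mathrm{fa}(u)$ is nonempty. Each vertex of $W$ is a child of $u$, and hence of every vertex of $\mathrm{fa}(u)$. Let $w$ be the first vertex of $W$ in a topological order. By morality, a parent of $w$ outside $\mathrm{fa}(u)$ would belong to $W$. So $u\to w$ is covered. ∎

## B Valleys of a random sequence

Fix $e\ge1$ and an integer $k$. Take $U_0,\dots,U_e$ to be independent exponential variables with mean 1, and let $Z$ be their number of valleys. Let $A_i$ be the event that $i$ is a valley, with $A_0=A_e=\emptyset$. Define
$$L_i=A_i\cap\{i=1\text{ or }U_{i-2}<U_{i-1}\},\qquad R_i=A_i\cap\{i=e-1\text{ or }U_{i+1}>U_{i+2}\}.$$
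For an event $A$, put $\mu(A)=\mathbb P(A\cap\{Z=k\})$. Then
$$\mathbb P(Z-\mathbf 1_A\ge k)=\mathbb P(Z\ge k)-\mu(A).$$
Reading the sequence backwards gives $\mu(L_{e-i})=\mu(R_i)$.

Let $Z^{(i)}$ be the number of valleys after $U_i$ is replaced by $-\infty$, and put
$$\delta_i=\mathbb P(Z^{(i)}\ge k)-\mathbb P(Z\ge k).$$
Sums of variables $Z_a$ or $X_a$ always have independent terms. Cutting the sequence after position $i$, or at position $i$, gives
$$Z_i+Z_{e-1-i}\ \overset d=\ Z-\mathbf 1_{A_i\cup A_{i+1}}\qquad(0\le i\le e-1),\tag{1}$$
$$1+Z_{i-1}+Z_{e-1-i}\ \overset d=\ Z^{(i)}\qquad(1\le i\le e-1).\tag{2}$$
Appending a term adds zero or one valleys, so $Z_{a+1}\succeq Z_a$ and $X_{a+1}\succeq X_a$.

**Lemma 3 (Gluing).** *Let $0\le c\le M$. Let $Z^{[M]}$ and $R_c^{[M]}$ be defined like $Z$ and $R_c$, but for the sequence $U_0,\dots,U_M$. Then*
$$Z_c+Z_{M-c}\ \preceq\ Z^{[M]}-\mathbf 1_{R_c^{[M]}}.$$
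*In particular, $Z_a+Z_b\preceq Z_{a+b}$ and $X_a+X_b\succeq X_{a+b}$.*

*Proof.* The cases $c=0$ and $c=M$ are trivial. Otherwise, realize the left side on the two sequences $(U_0,\dots,U_{c-1},U')$ and $(U'',U_{c+1},\dots,U_M)$, with fresh independent $U'$ and $U''$. We set $U_c$ equal to $U'$ or $U''$ by a rule that depends only on the $U_i$ with $i\ne c$. The resulting sequence is i.i.d., and only positions $c-1,c,c+1$ need to be compared.

Call the left side *open* if $c\ge2$ and $U_{c-2}>U_{c-1}$. Call the right side *open* if $c\le M-2$ and $U_{c+1}<U_{c+2}$. At the three positions, the two separate sequences have
$$\mathbf 1\{\text{left open},\,U'>U_{c-1}\}+\mathbf 1\{\text{right open},\,U''>U_{c+1}\}$$
valleys. There are three cases.

- If the right side is not open, take $U_c=U'$. Then $R_c^{[M]}$ is the event that $c$ is a valley, and the two sides of the claimed inequality are equal.
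- If only the right side is open, take $U_c=U''$. Then $R_c^{[M]}$ fails and no valley is lost.
- If both sides are open, $R_c^{[M]}$ fails, and the joined sequence has $1+\mathbf 1\{U_c>\max(U_{c-1},U_{c+1})\}$ valleys at these positions. Take $U_c=U'$ if $U_{c-1}>U_{c+1}$, and $U_c=U''$ otherwise. ∎

**Lemma 4 (Shifting).** *For $1\le p\le q\le e-1$,*
$$\sum_{i=p}^q\delta_i\ \le\ \mu(L_p)+\mu(A_q).$$

*Proof.* Subtract $\eta>0$ from each of $U_p,\dots,U_q$, and let $f(\eta)$ be the probability of at least $k$ valleys. We estimate $f(\eta)-f(0)$ in two ways.

By memorylessness, a shifted variable that stays positive is again exponential. For each $i\in[p,q]$, the probability that exactly the $i$-th variable becomes negative is $\eta+O(\eta^2)$. Two or more become negative with probability $O(\eta^2)$. Hence
$$f(\eta)-f(0)=\eta\sum_{i=p}^q\delta_i+O(\eta^2).$$

On the other hand, the shift can change only two comparisons between neighbors, those at $(p-1,p)$ and at $(q,q+1)$. Both change with probability $O(\eta^2)$.

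Suppose only the first changes, so that $U_p-\eta<U_{p-1}<U_p$, and suppose the count rises from below $k$ to at least $k$. This change can create a valley only at $p$ and destroy one only at $p-1$. So $p$ becomes a valley, $p-1$ was not a valley, and the new count is $k$. Therefore the following event $B$ occurs:

- $p=1$ or $U_{p-2}<U_p$; and
- replacing $U_{p-1}$ by $+\infty$ in the unshifted sequence gives exactly $k$ valleys, one of them at $p$.

The event $B$ does not depend on $U_{p-1}$. Given all other variables, the probability of $U_p-\eta<U_{p-1}<U_p$ is at most $(\exp(\eta)-1)\exp(-U_p)$. This is $\exp(\eta)-1$ times the probability of $U_{p-1}>U_p$. Moreover,
$$B\cap\{U_{p-1}>U_p\}\subseteq L_p\cap\{Z=k\}.$$
So this case has probability at most $(\exp(\eta)-1)\mu(L_p)$.

By symmetry, the case in which only the second comparison changes has probability at most $(\exp(\eta)-1)\mu(R_q)$, and $R_q\subseteq A_q$. Divide by $\eta$ and let $\eta\to0$. ∎

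## C Proof of Proposition 1

Let $e=e(G)$, fix an integer $k$, and keep the notation of Appendix B. For a moral orientation $D$, define
$$W_D=e-1-\sum_{H\in\mathrm{CC}(\mathcal E_{\{v\}}(D))}X_{e(H)},\qquad\Delta(D)=\mathbb P(W_D\ge k)-\mathbb P(Z\ge k).$$
We must show that $\Delta$ has nonpositive sum over each reversal tree.

### C.1 Following a path

Suppose $V(G)\setminus\{v\}$ is partitioned into *groups*, each a union of chain components of $\mathcal E_{\{v\}}(D)$. Suppose the $i$-th group contains at least $a_i\ge0$ inner vertices of $F(D)-v$. Lemmas 2 and 3 and the monotonicity of $X_a$ give
$$W_D\ \preceq\ \Big(e-1-\sum_ia_i\Big)+\sum_iZ_{a_i}.\tag{3}$$

When $v$ is deleted from $F(D)$, the only inner vertices that can be lost are $v$ and its covered parent. At a root or a leaf of a reversal tree, at most one is lost. Using a single group in (3), we get
$$\Delta(D)\le0\quad\text{at every root and every leaf.}\tag{4}$$

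Now let $D_0,D_1,\dots,D_s$ be a path of successors ending at a leaf, with $s\ge1$. Say $D_j$ arises by reversing $v\to u_j$. Each reversal changes only the families of its two ends. Thus
$$\mathrm{fa}_{D_j}(v)=\mathrm{fa}_{D_0}(u_j)=\mathrm{fa}_{D_0}(v)\cup\{u_1,\dots,u_j\}.$$
By Lemma 2, we obtain two facts.

- **(P1)** In $D_0$, the vertices $v,u_1,\dots,u_{s-1}$ are inner and $u_s$ is not.
- **(P2)** For $j\ge1$, the inner vertices of $F(D_j)-v$ include $u_1,\dots,u_{j-1}$ and all inner vertices of $D_0$ outside $\{v,u_1,\dots,u_j\}$.

For (P2), note that all these vertices have non-maximal families in $D_j$, and that the covered parent of $v$ in $D_j$ is $u_j$.

**Lemma 5.** *The sum of $\Delta$ over any root-to-leaf path is at most 0.*

*Proof.* By (4) we may assume $s\ge2$. Let $b$ be the number of inner vertices of $D_0$ that are children of $v$ in $D_0$, and let $a=e-1-b$. By (P1), $b\ge s-1$.

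In each $D_j$, use two groups: the children of $v$, and all other vertices. By Lemma 1 these are unions of chain components. Since $v$ has no covered parent in $D_0$, (3), (P1) and (P2) give
$$W_{D_0}\preceq Z_a+Z_b,$$
$$W_{D_j}\preceq1+Z_{a+j-1}+Z_{b-j}\qquad(1\le j<s),$$
$$W_{D_s}\preceq Z_{a+s-1}+Z_{b-s+1}.$$
Put $p=a+1$ and $q=a+s-1$, so that $1\le p\le q\le e-1$. By (1) and (2),
$$\Delta(D_0)\le-\mu(A_p),\qquad\Delta(D_j)\le\delta_{a+j}\ \ (1\le j<s),\qquad\Delta(D_s)\le-\mu(A_q).$$
The sum is at most 0 by Lemma 4, because $L_p\subseteq A_p$. ∎

### C.2 Comparing two branches

**Lemma 6.** *Take two paths to leaves that start at distinct successors of the same node $D_0$. The sum of $\Delta$ is at most 0 on at least one of them.*

*Proof.* By (4) we may assume that each path has at least two nodes. Write the first path as $D_1,\dots,D_s$, with $u_1,\dots,u_s$ as above. Let the second path start by reversing $v\to u_1'$.

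*The groups.* Let $S=\mathrm{fa}_{D_0}(v)$, and consider the subgraph induced by the common neighbors of $S$. Both $u_1$ and $u_1'$ have parent set $S$ in $D_0$, so both are sources of this subgraph. By Lemma 1 they lie in different connected components of it, say $B$ and $B'$. All of $u_1,\dots,u_s$ lie in $B$.

We claim that $B\setminus\{u_1,\dots,u_j\}$ and $B'$ are unions of chain components of $\mathcal E_{\{v\}}(D_j)$. Let $w$ belong to one of these sets. Then $w$ is a child of $v$ in $D_j$. Every other vertex of $S$ is a parent of $v$ and adjacent to $w$. So every edge from $S$ to $w$ is directed in $\mathcal E_{\{v\}}(D_j)$. By Lemma 1, the chain component of $w$ consists of common children of $S$. It is connected, so it lies in the same set as $w$. This proves the claim, and the remaining vertices form a third group.

Let $b$ and $c$ be the numbers of inner vertices of $D_0$ in $B$ and $B'$, and let $a=e-1-b-c\ge0$. By (P1), $b\ge s-1$ and $c\ge1$. Put
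$$p=a+c+1=e-b,\qquad q=p+s-2,$$
so that $c<p\le q\le e-1$. By (3), (P1) and (P2),
$$W_{D_j}\preceq1+Z_c+Z_{i-1-c}+Z_{e-1-i}\qquad(1\le j<s,\ i=p+j-1),\tag{5}$$
$$W_{D_s}\preceq Z_c+Z_{q-c}+Z_{e-1-q}.\tag{6}$$

*The early nodes.* For $j<s-1$, Lemma 3 and (2) give $\Delta(D_j)\le\delta_{p+j-1}$.

*The node $D_{s-1}$.* Here $i=q$. Applying Lemma 3 to $U_0,\dots,U_{q-1}$ in (5) gives
$$W_{D_{s-1}}\preceq Z^{(q)}-\mathbf 1_{R_c^{[q-1]}}.$$
On $R_c\cap A_q$, both $c$ and $q$ are valleys, so $q\ge c+2$ and $R_c^{[q-1]}$ occurs. On this event we also have $Z^{(q)}=Z$. Hence
$$\Delta(D_{s-1})\le\delta_q-\mu(R_c\cap A_q).$$

*The leaf.* Apply Lemma 3 to $U_0,\dots,U_q$ in (6). Since $c<q$, we have $R_c\subseteq R_c^{[q]}$. So
$$W_{D_s}\preceq Z-\mathbf 1_{A_q\cup A_{q+1}}-\mathbf 1_{R_c^{[q]}}\le Z-\mathbf 1_{A_q\cup R_c},$$
and $\Delta(D_s)\le-\mu(A_q\cup R_c)$.

Adding these bounds and using Lemma 4,
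$$\sum_{j=1}^s\Delta(D_j)\ \le\ \sum_{i=p}^q\delta_i-\mu(A_q)-\mu(R_c)\ \le\ \mu(L_{e-b})-\mu(R_c)\ =\ \mu(R_b)-\mu(R_c).$$
The same argument bounds the sum on the second path by $\mu(R_c)-\mu(R_b)$. One of these two numbers is at most 0. ∎

### C.3 Summing over a tree

Let $h(D)$ be the largest sum of $\Delta$ over a path from $D$ to a leaf. We show by induction that the sum of $\Delta$ over the subtree rooted at $D$ is at most $h(D)$. This is clear at a leaf. At any other node, Lemma 6 shows that at most one successor $D'$ has $h(D')>0$. So the subtree sum is at most
$$\Delta(D)+\sum_{D'}h(D')\ \le\ \Delta(D)+\max_{D'}h(D')\ =\ h(D).$$
At the root, $h\le0$ by Lemma 5. This holds for every $k$, which proves the proposition for one tree. The trees partition the moral orientations, so it also holds for all of them together. ∎

## D Proof of Theorem 1 and Corollary 1

**Theorem 1.** By conditioning on its randomness, we may assume the policy is deterministic. We may also skip interventions on vertices with no undirected edge, since they reveal nothing. We prove the first relation for all interventional essential graphs, by induction on the number of undirected edges. With no undirected edges, both sides are 0.

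Let the first target $v$ lie in the chain component $G$. By Lemma 1, $\mathsf D[G]$ is a uniform moral orientation. The intervention replaces $G$ by the chain components $H$ of $\mathcal E_{\{v\}}(\mathsf D[G])$ and leaves the other components unchanged. Given the outcome, $\mathsf D$ is uniform on the new class. By induction, the total cost then dominates
$$1+\sum_HX_{e(H)}+\sum_{G'\ne G}X_{e(G')}.$$
Averaging over the outcome and applying Proposition 1 proves the first relation. The second follows from Lemma 3. The version with $\omega(G)-1$ follows from monotonicity.

For the equality, consider a clique on $e+1$ vertices. The target has a uniform position $i\in\{0,\dots,e\}$, and the intervention leaves cliques of sizes $i$ and $e-i$. By induction the cost is $1+X_{i-1}+X_{e-1-i}$, where $X_{-1}=0$. This is also the law of $X_e$ given that $U_i$ is the smallest term. The same induction applies when there are several clique components. ∎

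**Corollary 1.** Changing one $U_i$ changes $Z_e$ by at most 1. Indeed, in the terms of Lemma 3, the number of valleys at $i-1,i,i+1$ lies in $\{1,2\}$ if both sides are open, and in $\{0,1\}$ otherwise. Since $\mathbb EZ_e=(e-1)/3$, the bounded differences inequality (McDiarmid, 1989) gives
$$\mathbb P(Z_e\ge e/3+\varepsilon e)\le\exp\big(-2\varepsilon^2e^2/(e+1)\big)\le\exp(-\varepsilon^2e).$$
With Theorem 1, this proves part 1.

For part 2, let $I$ be the set of targets used, $\hat D$ the guess, and $e'=e(\mathcal E_I(\mathsf D))$. Extend the procedure to a policy that next targets the inner vertices of $F(\hat D)-I$, and then continues arbitrarily. If the guess is right and $e'\le\varepsilon e$, this policy finishes within $(2/3-\varepsilon)e$ steps. By part 1, that has probability at most $\exp(-\varepsilon^2e)$.

Now suppose $e'>\varepsilon e$. Choose one child for each inner vertex of $F(\mathsf D)-I$. The chosen edges form disjoint paths, so they contain a matching of size at least $e'/2$. The edges of this matching can be reversed independently. The remaining class therefore has at least $2^{e'/2}$ equally likely members, and the guess is right with conditional probability at most $2^{-\varepsilon e/2}$. ∎

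## E Proof of Theorem 2

For a rooted forest $F$, let $3\Phi(F)$ be twice its number of inner vertices plus its number of trees with an edge. Call $v$ *exceptional* in $F$ if it is isolated, has a sibling, or has at least two children.

**Lemma 7.** *Let $G$ be connected and chordal with at least two vertices, let $\mathsf D$ be a uniform moral orientation, and let $v\in V(G)$. Put $g(D)=\Phi(F(D))-\Phi(F(D)-v)$.*

1. *We have $\mathbb E\,g(\mathsf D)\le1$.*
2. *Suppose that $v$ never has three children in $F(D)$, and never has both a sibling and two children. Then $\mathbb E\,g(\mathsf D)\ge1-\mathbb P(v\text{ is exceptional in }F(\mathsf D))$.*

*Proof.* We sum over one reversal tree $T$. If $T$ has a single node, then $v$ is isolated and $g=0$, which is consistent with both claims.

Otherwise, let $T$ have $\ell$ leaves and $n_0$ nodes that are neither the root nor a leaf. Let the root have $d$ successors. Let $\gamma(D)$ be the number of inner children of $v$ in $F(D)$. By (P1), this is the number of successors of $D$ that are not leaves, so $\sum_{D\in T}\gamma(D)=n_0$.

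Deleting $v$ creates $\gamma(D)$ new trees with an edge. At the root, $3g=3-\gamma$. At any other node,
$$3g=2\cdot\mathbf 1\{D\text{ is not a leaf}\}-\gamma+w(D),$$
where $w(D)$ accounts for the covered parent $u$ of $v$. If $v$ has a sibling, then $w=0$. Otherwise $u$ stops being inner, so $w=3$ if $u$ is a root of $F(D)$, and $w=2$ if not. The vertex $u$ has the parent set that $v$ had in the predecessor of $D$. So $u$ is a root of $F(D)$ exactly when $D$ is a successor of the root of $T$.

If $v$ never has a sibling, then
$$3\sum_{D\in T}g(D)=3+2n_0-n_0+2(n_0+\ell)+d=3|T|-(\ell-d).$$
Each node at which $v$ has a sibling lowers the right side by 2 or 3. Since $\ell\ge d$, part 1 follows.

Under the hypothesis of part 2, $\ell-d$ is the number of non-root nodes with two successors. At those nodes $v$ is exceptional and has no sibling. So $3|T|-3\sum_{D\in T} g(D)$ is at most three times the number of nodes at which $v$ is exceptional. ∎

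To prove the theorem, again assume that the policy is deterministic and skips vertices with no undirected edge. As the target set $I$ grows, $\Phi(F(\mathsf D)-I)$ goes from $(2e+\kappa(\mathsf D))/3$ to 0. Given the history, the orientation of the component containing the next target is uniform. By Lemmas 2 and 7, each step lowers $\Phi$ by at most 1 in conditional expectation. Summing over the steps gives the bound. ∎

## F Proof of Theorem 3

A *separator* of a connected chordal graph is a clique $S$ whose common neighbors induce a subgraph with at least two connected components. Separators are nonempty. Every label of a clique tree is a separator, because it separates the remainders of its two cliques. In particular, every graph that is not a clique has a separator.

We need two facts about moral orientations of connected graphs.

**(S1)** *If two vertices have the same parent set $Q$, then $Q$ is a separator.* Both vertices are sources among the common neighbors of $Q$, so they lie in different components.

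**(S2)** *If $w$ has parent set $Q\neq\emptyset$ and no covered parent, then $Q$ is a separator.* The last vertex of $Q$ has a parent $x\notin Q$. This $x$ is a common neighbor of $Q$ and an ancestor of $w$. But $w$ is the unique source of its component among the common neighbors of $Q$, so $x$ lies in another component.

An intersection-incomparable graph has the following property:

$(\star)$ *Every separator lies in exactly two maximal cliques.*

To see this, consider the subtree of cliques containing a separator $S$. One of its labels equals $S$, since otherwise the common neighbors of $S$ would be connected. If the subtree had a third node, an adjacent edge would have a label containing $S$.

Under $(\star)$, no separator properly contains another. If $S\subsetneq S'$, both lie in the same two cliques, and $S'\setminus S$ connects the common neighbors of $S$.

**Lemma 8.** *Let $G$ be a connected chordal graph with at least two vertices that satisfies $(\star)$. Let $D$ be a moral orientation and $v$ a vertex.*

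1. *All chain components of $\mathcal E_{\{v\}}(D)$ satisfy $(\star)$, and at most one is not a clique.*
2. *If $v$ lies in a central node of a clique tree and is exceptional in $F(D)$, then each component has at most $|\mathcal C(G)|/2$ maximal cliques.*

*Proof.* Let $H\ne\{v\}$ be a chain component, and let $P_H$ be its set of outside parents. Suppose $S$ is a separator of $H$. Reorient $H$ so that $S$ comes first. The sources of two components of the common neighbors of $S$ in $H$ then both have parent set $P_H\cup S$. By (S1), $P_H\cup S$ is a separator of $G$.

Distinct maximal cliques of $H$ containing $S$ extend to distinct maximal cliques of $G$ containing $P_H\cup S$. So $H$ satisfies $(\star)$. Since separators are not nested, we also obtain:

(i) If $P_H$ contains a separator of $G$, then $H$ is a clique.

The source of $D[H]$ has parent set $P_H$. If it has a covered parent, that parent is $v$, by Lemma 2. By (S2) and (i), a component that is not a clique therefore has $P_H=\emptyset$ or $P_H=\mathrm{fa}(v)$. At most one component has $P_H=\emptyset$; call it $H_0$ if it exists. Each vertex of $H_0$ is the source of some $D'\in[D]_{\{v\}}$. We claim:

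(ii) If no proper subset of $\mathrm{fa}(v)$ is a separator, then $H_0$ is a clique.

In any such $D'$, follow covered parents from $v$ for as long as possible. The walk stays in $\mathrm{fa}(v)$, and by (S2) it ends at the source. So $H_0\subseteq\mathrm{fa}(v)$, which proves (ii).

If $\mathrm{fa}(v)$ contains a separator, then by (i) only $H_0$ can fail to be a clique. Otherwise $H_0$ is a clique by (ii), and at most one component has $P_H=\mathrm{fa}(v)$ by (S1). This proves part 1.

For part 2, note that $G$ is not a clique, because the forest of a clique is a path and has no exceptional vertex. So $|\mathcal C(G)|\ge2$. If $v$ has two children in $F(D)$, then $\mathrm{fa}(v)$ is a separator by (S1). By (i) and (ii), all components are cliques, and we are done.

Otherwise $v$ has a sibling or is isolated. An isolated $v$ is not the source, since the source is inner. So $Q=\mathrm{pa}(v)$ is a separator, by (S1) or (S2), and only $H_0$ can fail to be a clique.

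The two maximal cliques containing $Q$ are adjacent in the clique tree, with label $Q$. Deleting this edge leaves subtrees $T_1$ and $T_2$, where $T_1$ contains all cliques that contain $v$. The central node lies in $T_1$, so $|T_2|\le|\mathcal C(G)|/2$.

Let $A$ be the set of vertices outside $Q$ that lie in a clique of $T_1$. No label within $T_1$ is contained in $Q$, by $(\star)$ and the absence of nested separators. Hence $G[A]$ is connected. In every $D'\in[D]_{\{v\}}$, the unique source of $D'[A]$ is $v$, which has parents in $Q$. So no vertex of $A$ is the source of $D'$, and $H_0$ avoids $A$. Every clique of $H_0$ therefore lies in a clique of $T_2$, and $|\mathcal C(H_0)|\le|T_2|$. ∎

We can now prove the theorem. Call a step of Algorithm 1 exceptional if its target is exceptional in the current forest $F(D)-I$.

Fix an original chain component $G$. By Lemma 8, at any time at most one of its current components is not a clique. Exceptional steps can only occur in that component. Its number of maximal cliques never increases, and each exceptional step at least halves it. So there are at most $\lfloor\log_2|\mathcal C(G)|\rfloor$ exceptional steps in $G$, and at most $\lambda$ overall.

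In every other step, the target is inner or is the only child of its parent, so the number of inner vertices falls. There are at most $e$ such steps. This gives $N(D)\le e+\lambda\le2m(D)+\lambda$.

For the mean, every current component satisfies $(\star)$, which implies the hypothesis of Lemma 7(2). Three children of $v$ would put the separator $\mathrm{fa}(v)$ in three maximal cliques. A sibling together with two children would make $\mathrm{pa}(v)$ and $\mathrm{fa}(v)$ nested separators. Summing Lemma 7(2) over the steps, as in Appendix E, gives
$$\frac{2e+\mathbb E\,\kappa(\mathsf D)}3\ \ge\ \mathbb E\,N(\mathsf D)-\mathbb E[\text{number of exceptional steps}]\ \ge\ \mathbb E\,N(\mathsf D)-\lambda.\qquad∎$$
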